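# Convergence of Unprojected Actor-Critic Algorithms Is Undecidable, Even When the Critic Merges Only Two States

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that it is undecidable whether the incremental actor-critic algorithms of Bhatnagar, Sutton, Ghavamzadeh and Lee converge on a given finite Markov decision process, and whether they find a good policy. The result covers all four of their stochastic algorithms, with regular or natural gradients. The algorithms use Gibbs policies, no projection, and step sizes of order $t^{-2/3}$ for the critic and $1/t$ for the actor. Our critic is a lookup table in which exactly two states share an entry, and its approximation error can be made arbitrarily small. We construct a process on which, with high probability, learning simulates a universal machine. If the machine halts, the policy converges to one that is nearly best in the policy class. Otherwise the average reward stays near the worst in the class and never converges. One merged pair is the least for which this can happen. The proof rests on two further results. With a small actor gain, each algorithm follows a single trajectory of its mean differential equation for all time, with high probability. Also, merging $k$ pairs of states lets one alter $k$ components of the policy gradient by arbitrary polynomials in the action probabilities, up to the usual logistic factor. The undecidability result does not cover actors projected onto a compact set.

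**Key Words:** Actor-critic algorithms, natural gradient, bootstrapping, state aggregation, two-timescale stochastic approximation, shadowing, undecidability.

## 1 Introduction

A finite Markov decision process (MDP) can be solved by linear programming when its model is known. Reinforcement learning methods work from sample trajectories instead, and they represent policies and value functions with limited sets of parameters. Two basic methods of this kind are well understood. For a fixed policy, temporal difference (TD) learning with linear features converges, and its error can be bounded in terms of the features [18]. With exact values, a policy gradient method performs stochastic ascent on the average reward [17].

An actor-critic method combines the two. The critic learns approximate values, and the actor uses them to adjust the policy. Konda and Tsitsiklis [10] obtained convergence by adapting the critic's features to the policy and using long eligibility traces. Bhatnagar, Sutton, Ghavamzadeh and Lee [4] considered a simpler scheme, in which a one-step TD error computed from arbitrary state features drives the actor. They gave one algorithm based on the regular gradient and three based on the natural gradient. They described the limits of these algorithms as local maxima of a modified performance function. As their main open problem, they asked how good these limits are.

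Later theory, beginning with the journal version [5], controls the actor up to an error set by the critic. It leaves two questions open. For which processes and features does learning converge, and what reward does it reach? One might expect complete answers at least when the critic is almost a lookup table.

In this paper we show that neither question has a computable answer, even in that case. We study the algorithms as defined in [4], without projection, and with the Gibbs policies and the form of step size used in its experiments. Theorem 4 gives a finite MDP whose critic confuses just two states of nearly equal value. On this MDP, for a small enough actor gain, each of the four algorithms runs a universal counter machine with high probability. The input is encoded in the initial policy. The policy becomes nearly optimal in its class if the machine halts. If it does not, the average reward stays nearly minimal and has no limit. Corollary 2 deduces undecidability for any fixed step-size constants and the usual zero initialization, with the MDP as input.

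Two difficulties have to be overcome. The first is that the algorithms are random, while a computation of unbounded length must never make a mistake. We show that all sampling noise and all lag of the critic can be absorbed into one small change of the initial parameter. The second is that a nearly complete critic leaves little freedom. We show that a critic lacking $k$ dimensions adds only $k$ terms of the form $m\nabla\ell$ to the policy gradient. In our construction every actor parameter but one follows the true gradient, and the remaining parameter has to direct the whole computation.

The processes we construct are large and artificial, and the actor shares parameters between states. The result limits what a general theory of these algorithms can provide. It does not describe their typical behavior.

Section 2 gives the framework and the algorithms. Section 3 relates the algorithms to an ordinary differential equation (ODE) over infinite time. Section 4 studies the effect of merged states on that ODE. Section 5 presents the construction and Section 6 analyzes it. Section 7 discusses earlier work, and Section 8 concludes.

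## 2 The Actor-Critic Framework

Consider an MDP with finite state set $\mathcal S$, finitely many actions, transition probabilities $P(s,a,s')$ and deterministic rewards $r_{t+1}=R(s_t,a_t)$. The actor uses a Gibbs policy
$$\pi^\theta(s,a)\propto \exp(\theta^\top\phi_{sa}),\qquad \theta\in\mathbb R^d .$$
The critic approximates the value of $s$ by $v^\top f_s$, with $v\in\mathbb R^{d_2}$. Let $\Phi$ be the matrix with rows $f_s^\top$. We take two assumptions from [4].

**(A1)** Every stationary policy induces an irreducible and aperiodic Markov chain.

**(A2)** $\Phi$ has full column rank, and the constant vector $\mathbf 1$ is not in its range.

Write $P^\theta$ for the transition matrix, $d^\theta$ for the stationary distribution, $J(\theta)$ for the average reward and $V^\theta$ for the differential value function. Let $\mathbf E_\theta$ denote expectation over a stationary transition $\omega=(s,a,s')$. The compatible features are $\psi_{sa}=\nabla\log\pi^\theta(s,a)$, and the Fisher matrix is $G(\theta)=\mathbf E_\theta[\psi_{sa}\psi_{sa}^\top]$.

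A *table critic with $k$ merged pairs* partitions $\mathcal S$ into $k$ cells of size two and otherwise singletons. Its features are the indicators of all cells except one singleton, the *root*. We normalize $V^\theta$ to vanish at the root. Such a critic satisfies (A2).

All four algorithms observe one trajectory $\omega_t=(s_t,a_t,s_{t+1})$, with $a_t\sim\pi^{\theta_t}(s_t,\cdot)$. They share the updates
$$\begin{aligned}
\hat J_{t+1}&=\hat J_t+\kappa\alpha_t(r_{t+1}-\hat J_t), &
\delta_t&=r_{t+1}-\hat J_{t+1}+v_t^\top(f_{s_{t+1}}-f_{s_t}),\\
v_{t+1}&=v_t+\alpha_t\delta_tf_{s_t}, &
\theta_{t+1}&=\theta_t+\beta_tg_t .
\end{aligned}$$
Put $\psi_t=\psi_{s_ta_t}$, evaluated at $\theta_t$. Let $G_t=(1-\alpha_t)G_{t-1}+\alpha_t\psi_t\psi_t^\top$, with $G_0$ positive definite. The actor directions are as follows.

**Algorithm 1:** $g_t=\delta_t\psi_t$.

**Algorithm 2:** $g_t=G_t^{-1}\delta_t\psi_t$.

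**Algorithm 3:** $g_t=w_{t+1}$, where $w_{t+1}=w_t+\alpha_t(\delta_t\psi_t-\psi_t\psi_t^\top w_t)$.

**Algorithm 4:** $g_t=w_{t+1}$, where $w_{t+1}=w_t+\alpha_t(G_t^{-1}\delta_t\psi_t-w_t)$.

The step sizes have the form used in Section 8 of [4]:
$$\alpha_t=\frac{\alpha_0\alpha_c}{\alpha_c+t^{2/3}},\qquad \beta_t=\frac{b}{\beta_c+t}. \tag{1}$$
We call $b$ the *actor gain*. Throughout, $\alpha_0\in(0,1)$, the positive constants $\alpha_c,\beta_c,\kappa$, and $G_0$ are arbitrary but fixed. The variables $\hat J,v,w$ start at zero.

Let $\delta^\theta(\omega)=R(s,a)-J(\theta)+v^{\theta\top}(f_{s'}-f_s)$, where the TD solution $v^\theta$ is defined by $\mathbf E_\theta[\delta^\theta f_s]=0$. This solution exists and is unique because
$$v^\top\mathbf E_\theta[f_s(f_s-f_{s'})^\top]v=\tfrac12\mathbf E_\theta[(v^\top f_s-v^\top f_{s'})^2]\ge c\|v\|^2. \tag{2}$$
Here $c>0$ is independent of $\theta$, by (A1), (A2) and compactness of the set of stationary policies.

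Define $h(\theta)=\mathbf E_\theta[\delta^\theta\psi_{sa}]$. The quantities $J,v^\theta,\psi,G,h$ are smooth functions of the policy on that compact set. They are therefore bounded and Lipschitz in $\theta$. The ODE of the actor is
$$\dot\theta=H(\theta), \tag{3}$$
where $H=h$ for Algorithm 1 and $H=G^{-1}h$ for Algorithms 2–4. We write $\Psi_\tau$ for its flow. For Algorithms 2–4 we also require the following condition, which our examples satisfy.

**(A3)** $G^{-1}h$ is bounded and Lipschitz, and $G(\theta)\succeq ce^{-C\|\theta\|}I$ for some $c,C>0$.

Unlike [4], we do not assume a uniform bound on $G_t^{-1}$. Below, $c$ and $C$ denote positive constants that may change from line to line.

## 3 Two-Timescale Recursions over Infinite Time

The usual ODE method compares an algorithm with its ODE on bounded intervals of the time $\tau_t=\sum_{i<t}\beta_i$. We need one comparison that is valid forever. For a single timescale, shadowing results of this kind are developed by Benaïm [2, Section 8]. The last step of our proof follows that idea.

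**Theorem 1** *Fix an MDP with features satisfying (A1)–(A2), one of the four algorithms, and $\varepsilon>0$. For Algorithms 2–4 assume (A3). There is a number $K$, computable from an integer upper bound on $\|\theta_0\|$, with the following property. If $0<b\le1/K$, then with probability at least $1-\varepsilon$ there is a random point $\tilde\theta$ such that*
$$\|\theta_t-\Psi_{\tau_t}(\tilde\theta)\|\le Kb\,(t+1)^{-1/20}\qquad\text{for all }t\ge0. \tag{4}$$

We first analyze a *guarded* algorithm. It sets $\theta_{t+1}=\theta_t$ unless the proposed step satisfies
$$\|\beta_tg_t\|\le(t+1)^{-0.9},\qquad \|\theta_t+\beta_tg_t-\theta_0\|\le c_1\log(t+2). \tag{5}$$
For Algorithm 1 take $c_1=1$. For the others, (A3) lets us choose $c_1$ so that, for $t\ge1$,
$$G(\theta_t)\succeq c_0t^{-0.01}I,\qquad c_0=ce^{-C\|\theta_0\|}. \tag{6}$$

Let $B_t=\{t,\dots,t+\lceil\sqrt t\rceil-1\}$, and write $\langle\cdot\rangle_t$ for an average over $i\in B_t$. Within this block $\theta_i$ moves by $O(t^{-0.4})$. Let $\mathcal E$ be the event that
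$$\Big|\sum_{i\in B_t}\big(1\{\omega_i=(s,a,s')\}-1\{s_i=s\}\pi^{\theta_i}(s,a)P(s,a,s')\big)\Big|\le t^{1/3}$$
for all $t\ge T$ and all $(s,a,s')$. The summands are martingale differences bounded by one. By Azuma's inequality, each of these inequalities fails with probability at most $2\exp(-t^{1/6}/4)$. We can therefore fix $T$, independently of $b$ and $\theta_0$, so that $\Pr(\mathcal E)\ge1-\varepsilon$.

For the rest of this section we work on $\mathcal E$. Constants do not depend on $b\le1$, on $t$, or on the sample path.

**Lemma 1** *If $F(\theta,\omega)$ is bounded and Lipschitz in $\theta$, then*
$$\langle F(\theta_i,\omega_i)\rangle_t=\mathbf E_{\theta_t}[F(\theta_t,\omega)]+O(t^{-1/6}).$$

**Proof** Let $\hat d$ be the empirical distribution of $s_i$ on $B_t$. On $\mathcal E$, the empirical distribution of $\omega_i$ is $\hat d(s)\pi^{\theta_t}(s,a)P(s,a,s')+O(t^{-1/6})$. The empirical distributions of $s_i$ and $s_{i+1}$ differ by $O(t^{-1/2})$. Hence $\hat d^\top(I-P^{\theta_t})=O(t^{-1/6})$.

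By (A1) and compactness, $I-P^\theta$ has a uniformly bounded inverse on row vectors of sum zero. Thus $\hat d=d^{\theta_t}+O(t^{-1/6})$, and the claim follows. □

Call a sequence $\zeta_t$ *$a$-negligible* if $\zeta_t=O(t^{0.01})$ and $\langle\zeta_i\rangle_t=O(t^{-a})$.

**Lemma 2** *Let $M(\theta,\omega)$ and $z^*(\theta)$ be bounded and Lipschitz in $\theta$. Suppose that $\bar M_t=\mathbf E_{\theta_t}[M(\theta_t,\omega)]$ satisfies $z^\top\bar M_tz\ge ct^{-0.01}\|z\|^2$. Starting from a fixed value, let*
$$z_{t+1}=z_t+\alpha_t\big[M(\theta_t,\omega_t)(z^*(\theta_t)-z_t)+\zeta_t\big],$$
*where $\zeta_t$ is $a$-negligible and $0.02\le a\le0.15$. Then $z_t-z^*(\theta_t)=O(t^{0.01-a})$.*

**Proof** Put $\Delta_t=z_t-z^*(\theta_t)$, $t'=t+\lceil\sqrt t\rceil$ and $A_t=\sum_{i\in B_t}\alpha_i$. Then $A_t$ has exact order $t^{-1/6}$, and $\alpha_i/\alpha_t=1+O(t^{-1/2})$ on $B_t$. The discrete Gronwall inequality gives
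$$\|\Delta_i-\Delta_t\|\le Ct^{-1/6}(\|\Delta_t\|+t^{0.01}),\qquad t\le i\le t'. \tag{7}$$
Summing the recursion over the block and using (7) and Lemma 1, we obtain
$$\Delta_{t'}=(I-A_t\bar M_t)\Delta_t+A_t\,O(t^{-1/6}\|\Delta_t\|+t^{-a}).$$
Also $\|I-A_t\bar M_t\|\le1-cA_tt^{-0.01}+CA_t^2$. So beyond a fixed time $T'$,
$$\|\Delta_{t'}\|\le(1-cA_tt^{-0.01})\|\Delta_t\|+CA_tt^{-a}.$$

Suppose $\|\Delta_t\|\le C't^{0.01-a}$ with $C'\ge2C/c$. Then the right side is at most $C't^{0.01-a}(1-cA_tt^{-0.01}/2)$. For large $T'$ this is at most $C'(t')^{0.01-a}$, since $t'/t=1+O(t^{-1/2})$. The iterates up to time $T'$ are bounded by a constant. Induction over consecutive blocks, together with (7), completes the proof. □

**Proof of Theorem 1** We apply Lemma 2 to each fast variable in turn, checking negligibility with Lemma 1.

For $\hat J_t$, take $M=\kappa$, $z^*=J$ and $\zeta_t=\kappa(r_{t+1}-J(\theta_t))$. This sequence is $0.15$-negligible, so $\hat J_t=J(\theta_t)+O(t^{-0.14})$.

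For $v_t$, take $M=f_s(f_s-f_{s'})^\top$ and $z^*=v^\theta$, and use (2). The remainder
$$\zeta_t=\big(\delta^{\theta_t}(\omega_t)+J(\theta_t)-\hat J_{t+1}\big)f_{s_t}$$
is $0.14$-negligible. Hence $\delta_t=\delta^{\theta_t}(\omega_t)+O(t^{-0.13})$, and $\delta_t\psi_t-h(\theta_t)$ is $0.13$-negligible.

In Algorithm 3, take $M=\psi\psi^\top$ and $z^*=H$, and use (6). The remainder $\delta_t\psi_t-\psi_t\psi_t^\top H(\theta_t)$ is $0.13$-negligible. Thus $w_t=H(\theta_t)+O(t^{-0.12})$.

In Algorithms 2 and 4, Lemma 2 with $M=I$ gives $G_t=G(\theta_t)+O(t^{-0.14})$. By (6),
$$G_t^{-1}=G(\theta_t)^{-1}+O(t^{-0.12})$$
beyond a fixed time. Before that time, $G_t\succeq G_0\prod_{i\le t}(1-\alpha_i)$ bounds the inverse. It follows that
$$G_t^{-1}\delta_t\psi_t-H(\theta_t)=G(\theta_t)^{-1}\big(\delta^{\theta_t}(\omega_t)\psi_t-h(\theta_t)\big)+O(t^{-0.12}).$$
The matrix $G(\theta_i)^{-1}$ is $O(t^{0.01})$ and varies by $O(t^{-0.38})$ on $B_t$. So the left side is $0.12$-negligible. In Algorithm 4, another use of Lemma 2 gives $w_t=H(\theta_t)+O(t^{-0.11})$.

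In all four cases, therefore, $\zeta_t=g_t-H(\theta_t)$ is $0.1$-negligible. A complete block $B_l$ contributes $O(b|B_l|l^{-1.1})$ to $\sum\beta_i\zeta_i$, and an incomplete one contributes $O(bl^{-0.49})$. Hence
$$\Big\|\sum_{i=t}^{t'}\beta_i\zeta_i\Big\|\le Cb\,(t+1)^{-0.1}\qquad\text{for all }t'\ge t. \tag{8}$$

Suppose that no step before time $t$ was rejected. The step proposed at $t$ has size at most $Cb(t+1)^{-0.99}$. By (8) and the boundedness of $H$, it ends within $Cb\log(t+2)$ of $\theta_0$. For small $b$ it satisfies (5). Thus, on $\mathcal E$, the guarded and original algorithms coincide when driven by the same random numbers.

Now put $\theta'_t=\theta_t+\sum_{i\ge t}\beta_i\zeta_i$. Since $H$ is bounded and Lipschitz,
$$\theta'_{t+1}=\theta'_t+\beta_tH(\theta_t)=\Psi_{\beta_t}(\theta'_t)+O(b(t+1)^{-1.1}).$$
The map $\Psi_{-\tau}$ has Lipschitz constant at most $e^{C\tau}$. For small $b$ we have $e^{C\tau_{i+1}}\le(i+2)^{0.05}$. So for $i\ge t$,
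$$\|\Psi_{\tau_t-\tau_{i+1}}(\theta'_{i+1})-\Psi_{\tau_t-\tau_i}(\theta'_i)\|\le Cb\,(i+1)^{-1.05}.$$
Taking $t=0$ shows that $\tilde\theta=\lim_i\Psi_{-\tau_i}(\theta'_i)$ exists. Summing over $i\ge t$ and using (8) gives (4).

Finally, $\theta_0$ entered the constants only through $c_0$. Every later constant was obtained from earlier ones by arithmetic operations, powers and exponentials. Replacing the finitely many fixed constants by rational bounds gives a computable $K$. □

## 4 Policy Gradient with a Nearly Complete Critic

Call $k=|\mathcal S|-1-d_2$ the *codimension* of the critic. A table critic with $k$ merged pairs has codimension $k$. We first show that this number limits how far $h$ can depart from a gradient. The starting identity in the proof is equivalent to Lemma 4 and Corollary 1 of [4].

**Lemma 3** *Under (A1)–(A2), there are smooth scalar functions $m_i,\ell_i$ such that*
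$$h=\nabla J+\sum_{i=1}^km_i\nabla\ell_i. \tag{9}$$

**Proof** Let $\rho(s)=\mathbf E_\theta[\delta^\theta\mid s]$. For every fixed $v$, stationarity gives $J(\theta)=\mathbf E_\theta[R(s,a)+v^\top(f_{s'}-f_s)]$. Differentiate this identity and then set $v=v^\theta$. Since $\sum_s\nabla d^\theta(s)=0$, we obtain
$$\nabla J=h+\sum_sd^\theta(s)\rho(s)\nabla\log d^\theta(s).$$
The vector $(d^\theta(s)\rho(s))_s$ is orthogonal to $\mathbf 1$ and to the columns of $\Phi$. Write it as $-\sum_im_i(\theta)z_i$, where $z_1,\dots,z_k$ is a fixed basis of that orthogonal complement. Then (9) holds with $\ell_i=\sum_sz_i(s)\log d^\theta(s)$. □

**Corollary 1** *If $k=0$, then $J(\theta_t)$ converges on the event (4).*

**Proof** Here $h=\nabla J$. So $J$ is bounded and nondecreasing along (3), and it is Lipschitz. □

We next show that terms of the form (9) can be prescribed exactly. Put $\sigma(z)=1/(1+e^{-z})$ and $p_j=\sigma(\theta_j)$.

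**Theorem 2** *Let $1\le k\le d$, and let $U,m_1,\dots,m_k$ be polynomials in $p$ with rational coefficients. Put $m_j=0$ for $j>k$. There are an MDP with two actions and rational data, Gibbs features, and a table critic with $k$ merged pairs, satisfying (A1)–(A3), such that*
$$J=U(p),\qquad h_j=p_j(1-p_j)\Big(\frac{\partial U}{\partial p_j}+m_j\Big),\qquad G=c\,\operatorname{diag}\big(p_j(1-p_j)\big). \tag{10}$$
*Moreover, $\|\Phi v^\theta-V^\theta\|_\infty\le C\max_i|m_i(p)|$. The rewards depend linearly on the polynomials. All other data, and the constants $c,C$, depend only on $d$, $k$ and a bound on the degrees.*

**Proof** A *toss of coin $j$* is a state with actions $a\in\{0,1\}$ and features $\phi_{sa}=ae_j$, where $e_j$ is the $j$th unit vector. Its outcome $z\in\{0,1\}$ equals $a$ with probability $3/4$. Under $\pi^\theta$, outcome 1 has probability $\gamma_j=1/4+p_j/2$. Thus $2z-1/2$ has mean $p_j$.

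Let $D$ exceed the degree bound by two. The root returns to itself with probability $1/2$. Otherwise it moves to one of $k$ *gates*, chosen uniformly. Gate $i$ begins a fixed sequence of $dD$ tosses, which starts with coin $i$ and contains every coin $D$ times. The state records the gate and all outcomes so far. After the last toss, a leaf state pays a reward and leads to the root.

All other rewards are zero. At the root and the leaves, both actions have the same effect and zero features. Every edge of each tree has probability at least $1/4$ under every policy, so (A1) holds. A cycle through the root and one tree has mean length $\Lambda=dD+3$. This gives the formula for $G$, with $c=D/\Lambda$.

Let $s_i^+$ and $s_i^-$ be the states that follow outcomes 1 and 0 at gate $i$. These are the merged pairs. Products of the variables $2z-1/2$ from later tosses give unbiased estimates of monomials in $p$. We can therefore choose the leaf rewards so that their conditional means are
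$$\Lambda U-2k\Lambda(1-\gamma_i)m_i\quad\text{given }s_i^+,\qquad
\Lambda U+2k\Lambda\gamma_im_i\quad\text{given }s_i^-.$$
The mean reward per cycle is $\Lambda U$, so $J=U$. The two states of a pair return to the root in the same number of steps. Hence $V^\theta(s_i^-)-V^\theta(s_i^+)=2k\Lambda m_i$.

Define
$$E(s_i^+)=2k\Lambda(1-\gamma_i)m_i,\qquad E(s_i^-)=-2k\Lambda\gamma_im_i,$$
and let $E=0$ elsewhere. Then $V^\theta+E$ is in the range of $\Phi$. Only gate $i$ leads to $s_i^\pm$, so $P^\theta E=0$. The Bellman residual of $V^\theta+E$ is therefore $-E$. This residual has $d^\theta$-mean zero on every cell. Hence $\Phi v^\theta=V^\theta+E$, which gives the error bound.

Each gate has stationary probability $1/(k\Lambda)$. By the policy gradient theorem [17], $\nabla J=\mathbf E_\theta[\psi_{sa}(R(s,a)+V^\theta(s'))]$. Since $\psi_{sa}$ has mean zero given $s$,
$$h-\nabla J=\mathbf E_\theta[\psi_{sa}E(s')]
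=\sum_i\frac{E(s_i^+)-E(s_i^-)}{k\Lambda}\nabla\gamma_i=\sum_im_i\nabla p_i .$$
This proves (10). Finally, $G^{-1}h$ is a polynomial in $p$, and $p_j(1-p_j)\ge e^{-|\theta_j|}/4$. So (A3) holds. □

**Remark 1** In this construction $\Phi v^\theta$ is also the $d^\theta$-weighted least-squares fit to $V^\theta$. Thus the mean field would be the same if the critic were fitted directly to the true values. The effect comes from bootstrapping in the actor.

**Remark 2** Theorems 2–5 of [4] assert that projected versions of the algorithms converge to the set of asymptotically stable equilibria of the projected ODE. That set can be empty.

Take $d=2$, $k=1$, $x=2p_1-1$ and $u=2p_2-1$. By Theorem 2, we can make $h_1$ and $h_2$ positive multiples of $u$ and $2u-8u^3-x$, respectively. Project onto the box $|x|,|u|\le3/4$. The second component points strictly inward at $u=\pm3/4$. An equilibrium with $x=3/4$ would need $u\ge0$ and $2u-8u^3=3/4$, which is impossible. The case $x=-3/4$ is symmetric. The only equilibrium is thus the origin, where the Jacobian has positive trace. The journal version [5] makes a weaker assertion under a small-bias hypothesis.

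## 5 An Actor That Runs a Program

A two-counter machine has finitely many control states and two nonnegative integer counters. There is one *rule* for each combination of a control state and the results of testing the counters for zero. The rule gives the next state and changes each counter by $-1$, $0$ or $1$. It never decrements zero. We let the halting state repeat itself.

By Minsky's theorem [13, Chapter 14], there is a fixed machine $\mathcal M$ for which it is undecidable whether $\mathcal M$ halts from its initial state $q_0$ with counters $(n,0)$. We translate $\mathcal M$ into a network, then into a list of instructions, and finally into polynomials for Theorem 2.

### 5.1 The network

The network has three layers of real *registers*. The first layer holds a register $X_q$ for each control state and two registers $N_1,N_2$. Write $z^+=\max(z,0)$ and $L=\sum_qX_q^+$. The first layer *encodes the configuration $(q,n_1,n_2)$ with error $\eta$* if
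$$L>0,\qquad X_q^+\ge2L/3,\qquad |N_i^+/L-n_i|\le\eta\quad(i=1,2).$$

The second layer receives the values $X_q^+$, $N_i^+$, $2L-3N_i^+$ and $L-3N_i^+$. Put
$$Z_i=(2L-3N_i^+)^+-(L-3N_i^+)^+ .$$
For a rule $r$ that applies in state $q$, let $\Sigma_r$ be $X_q^+$ plus one term for each counter. That term is $Z_i$ if the rule requires counter $i$ to be zero, and $L-Z_i$ otherwise.

The third layer receives $N_i^+$, $3\Sigma_r-7L$ and $3\Sigma_r-8L$. Put
$$A_r=(3\Sigma_r-7L)^+-(3\Sigma_r-8L)^+ .$$
The first layer then receives the new values
$$X'_q=2\sum_{r\text{ leading to }q}A_r,\qquad N'_i=2N_i^++2\sum_r\Delta_i(r)A_r, \tag{11}$$
where $\Delta_i(r)$ is the change that rule $r$ makes to counter $i$. Each layer thus receives integer linear combinations of the positive parts of the preceding layer. Let $\mathcal N$ denote the resulting map of the first layer.

Suppose the first layer encodes a configuration with error $\eta\le1/3$. Then $Z_i=L$ if $n_i=0$, and $Z_i=0$ otherwise. The applicable rule has $\Sigma_r\ge8L/3$, so $A_r=L$. Every other rule has $\Sigma_r\le7L/3$, so $A_r=0$. If the next configuration is $(q',n_1',n_2')$, it follows that
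$$X'_{q'}=2L,\qquad X'_q=0\ \ (q\ne q'),\qquad |N'_i/(2L)-n'_i|\le\eta. \tag{12}$$
The scale doubles while the relative error does not grow. This will make bounded additive errors harmless.

### 5.2 The instructions

Add an *output register* $o$, and write $y_i$ for the content of register $i$. An *instruction* consists of a test $\chi(y)=\pm y_i$ and an integer velocity vector $\nu$. It is meant to move the registers with velocity $\nu$ for as long as $\chi(y)>0$.

For a network register $i$, let $\Gamma_i$ be the vector of its weights into the next layer. If $i$ is a state register $X_q$, we also give $\Gamma_i$ an $o$-component. That component is $1$ for the halting state and $-2$ for every other state.

Each network register has two adjacent *ordinary* instructions:
$$(\chi,\nu)=(y_i,\ \Gamma_i-e_i)\qquad\text{and}\qquad(\chi,\nu)=(-y_i,\ e_i).$$
In both, $\chi(\nu)=-1$, so the intended effect is $y\mapsto y+\chi(y)^+\nu$. In either order, the two instructions add $y_i^+\Gamma_i$ to the registers and reset $y_i$ to zero. There is also one *final* instruction, $(\chi,\nu)=(y_o,e_o)$.

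Place the instructions $(\chi_j,\nu_j)$ at distinct rational points $x_j\in(-1/5,1/5)$. From left to right, put those of the first layer, the second layer and the third layer, and then the final instruction.

### 5.3 The polynomials

Coin 1 is the *pointer*, and we put $x=2p_1-1$. Coin 2 stores its direction, and we put $u=2p_2-1$. There is one more coin for each register.

Let $\nu(x)$ be a rational vector polynomial with $\nu(x_j)=\nu_j$ and $\nu'(x_j)=0$ for all $j$. Denote its components by $\nu^i(x)$. Put $\bar p_j=1-p_i$ if $\chi_j=y_i$, and $\bar p_j=p_i$ if $\chi_j=-y_i$. Define
$$W=\prod_j(x-x_j)^2+\sum_j\bar p_j^{\,3}\prod_{l\ne j}(x-x_l)^2,$$
$$U_0=\sum_{\text{registers }i}p_i\nu^i(x)+\tfrac12(u^2-2u^4-xu).$$
Fix an integer $K_0\ge4\max|U_0|+1$, where the maximum is over $[0,1]^d$. For small positive rationals $\lambda$ and $\mu$, apply Theorem 2 with $k=1$ and
$$U=p_o^2+\mu(U_0+K_0x),\qquad m_1=\mu\lambda uW-\frac{\partial U}{\partial p_1}. \tag{13}$$

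We now express the register contents in terms of the actor's parameters. For every coin put
$$y_i=2\theta_i+2\sinh\theta_i\quad\text{(Algorithm 1)},\qquad y_i=\theta_i\quad\text{(Algorithms 2–4)}.$$
In the first case $dy_i/d\theta_i=1/(p_i(1-p_i))$. In both cases $p_i=S(y_i)$, where $S$ has a positive bounded derivative and
$$S(-y)=1-S(y),\qquad S(-y)\le2/y\quad(y>0). \tag{14}$$
The inequality follows from $y_i\le2e^{\theta_i}$ for $\theta_i>0$. In particular, $\bar p_j=S(-\chi_j(y))$.

After a constant rescaling of time, the ODE (3) becomes, for all four algorithms,
$$\begin{aligned}
\dot y_1&=\lambda uW, & \dot y_2&=2u-8u^3-x,\\
\dot y_i&=\nu^i(x)\quad\text{(network registers)}, & \dot y_o&=\nu^o(x)+2p_o/\mu .
\end{aligned} \tag{15}$$
The pointer will sweep back and forth. It will nearly stop at each instruction whose test is large and positive.

## 6 Convergence Analysis

In Sections 6.1–6.3, constants do not depend on the register contents or on the input $n$.

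### 6.1 Motion of the pointer

**Lemma 4** *There is a rational $\lambda>0$, independent of $\mu$, with the following property. Start (15) with $x\in(1/5,1/4)$ and $u\in(-3/4,-1/4)$. Then $|x|,|u|\le3/4$ forever, and the motion alternates between sweeps and turns. In a sweep, $x$ moves monotonically across $[-1/4,1/4]$ and $|u|\ge1/4$. A sweep may last forever. In a turn, $|x|\ge1/4$. Each turn takes bounded time and reverses the direction of the sweep.*

**Proof** Put $a(u)=2u-8u^3$. Since $a$ is odd and $a(3/4)<-1$, the region $|u|\le3/4$ is invariant. We use only that $W$ is nonnegative, bounded, and bounded away from zero for $|x|\ge1/4$. So by symmetry it suffices to treat a rightward sweep.

Since $a(1/4)=3/8$, the inequality $u\ge1/4$ persists while $x<3/8$. If $x$ reaches $1/4$, it therefore reaches $3/8$ in bounded time. After that, within bounded time, either $u\le1/8$ or $x\ge1/2$. Indeed, until then $\dot y_1\ge c\lambda$.

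For $u\ge0$ we have $a(u)\le\min(2u,0.39)$. So in either case $\dot y_2\le-1/10$ until $u$ reaches zero. Next, $\dot y_2\le-1/4$ whenever $-1/4\le u\le0$ and $x\ge1/4$. These two stages bring $u$ to $-1/4$ in a time $C_0$ independent of $\lambda$, provided $x$ stays above $1/4$.

Choose $\lambda$ so that $x$ moves by less than $1/8$ in time $C_0$, for both choices of $S$. Then $x$ stays in $(1/4,5/8)$ during these stages. Afterwards $u\le-1/4$ persists while $x>-3/8$. So $x$ returns to $1/4$ in bounded time and a leftward sweep begins. □

We fix this value of $\lambda$.

### 6.2 Execution of an instruction

Choose disjoint *windows* $[x_j-\varrho,x_j+\varrho]\subset(-1/5,1/5)$, small enough that $\|\nu(x)-\nu_j\|\le1/2$ on the $j$th window. Outside the windows, $W$ is bounded away from zero. So each sweep spends bounded time there.

During a visit to window $j$, let $\xi=\pm(x-x_j)$, with the sign chosen so that $\xi$ increases from $-\varrho$. Write $\chi=\chi_j(y)$. The definitions of $W$ and $\nu$ give
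$$c\big(\xi^2+S(-\chi)^3\big)\le\dot\xi\le C\big(\xi^2+S(-\chi)^3\big),\qquad \|\nu(x)-\nu_j\|\le C\xi^2. \tag{16}$$

**Lemma 5** *Every visit to a window has the following properties.*

*(a) The integrals of $\xi^2$ and $\|\nu(x)-\nu_j\|$ over the visit are $O(1)$. So is the time spent with $\chi\le0$.*

*(b) For an ordinary instruction, the visit lasts $\chi_0^++O(1)$, where $\chi_0$ is the value of the test on entry.*

*(c) For the final instruction, the visit never ends if $y_o$ exceeds a fixed constant on entry.*

**Proof** The integral of $\dot\xi$ is at most $2\varrho$, and $S(-\chi)\ge1/2$ when $\chi\le0$. Part (a) follows from (16).

For (b), part (a) gives $\chi=\chi_0-\tau+O(1)$ at time $\tau$ after entry. It also bounds the time spent with $\chi\le0$. So the visit lasts at most $\chi_0^++O(1)$.

For the lower bound, note that $\dot\chi\le-1/2$. Let $\gamma=1/(4C)$, with $C$ as in (16). At any time when $\chi>0$ and $\xi\chi=\gamma$, (14) and (16) give
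$$\frac{d}{d\tau}(\xi\chi)\le\frac1\chi\Big(C\gamma^2+\frac{8C}{\chi}-\frac\gamma2\Big). \tag{17}$$
Choose $C_1>\max(32C/\gamma,\ \gamma/\varrho)$. Then the right side is negative for $\chi\ge C_1$. If $\chi_0\ge C_1$, the product $\xi\chi$ starts negative. It therefore stays below $\gamma$ for as long as $\chi\ge C_1$, and during that time $\xi<\varrho$. So in every case $\chi\le C_1$ on exit, and the visit lasts at least $\chi_0-O(1)$.

For (c), we have $\dot\chi\ge1/2$. If $\chi_0\ge C_1$, then $\xi\chi<-\gamma$ on entry. At any time when $\xi\chi=-\gamma$, inequality (17) holds again, because $\xi\dot\chi\le-\gamma/(2\chi)$. Thus $\xi$ stays negative forever. □

### 6.3 Analysis of the ODE

Let $L_*=C_*(n+1)$, where $C_*$ is a large integer that may depend on $\mu$. Let $\Omega_n$ be the open set of parameters for which $x\in(1/5,1/4)$, $u\in(-3/4,-1/4)$, and each register differs by less than one from its value in
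$$X_{q_0}=L_*,\qquad N_1=nL_*,\qquad y_o=-2L_*,\qquad\text{all other registers }0 .$$

**Theorem 3** *For all sufficiently large $C_*$ and all $n\ge0$, every solution of (15) starting in $\Omega_n$ behaves as follows.*

*(i) If $\mathcal M$ halts on $n$, then $p$ converges and $p_o\to1$.*

*(ii) Otherwise $p_o\le8/L_*$ at all times and $p_o\to0$. The pointer takes each of the values $\pm1/4$ at arbitrarily large times.*

**Proof** A *round* is a leftward sweep followed by a rightward sweep, each with its turn.

First consider the intended effect of a round on the network registers. It is a composition of finitely many Lipschitz maps. The rightward sweep empties the layers in order, so the result is always supported on the first layer. If the input is supported on the first layer, the result is $\mathcal N$ of that input. Indeed, the leftward sweep passes the first layer to the second, and the rightward sweep completes the calculation.

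By Lemmas 4 and 5, a completed round has this intended effect up to an error $O(1)$. The final instruction changes the network registers by only $O(1)$, however long its visit lasts. Thus the second and third layers are $O(1)$ at the start of every round. If $z_k$ is the first layer at the start of round $k$, then
$$z_{k+1}=\mathcal N(z_k)+O(1). \tag{18}$$

Let $L_k$ be the scale $L$ of $z_k$. We claim that $z_k$ encodes the $k$th configuration of $\mathcal M$ with an error $\eta_k\le1/3$, and that $L_k\ge(3/2)^kL_*/2$. Initially $\eta_0\le C(n+1)/L_*$. After $k$ steps the counters are at most $n+k$. If the claim holds at $k$, then (12) and (18) show that all inactive state registers of $z_{k+1}$ are $O(1)$, and that
$$L_{k+1}=2L_k+O(1),\qquad \eta_{k+1}\le\eta_k+\frac{C(n+k+2)}{L_k}.$$
The total error is at most
$$\frac C{L_*}\sum_{k\ge0}(n+k+2)(2/3)^k\le\frac{C'}{C_*}.$$
For large $C_*$, this proves the claim for every round that starts.

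We turn to the output register. The positive instruction of the active state register lasts $L_k+O(1)$ on the leftward sweep. All other visits to instructions of state registers last $O(1)$. Hence the ordinary instructions contribute $-2L_k+O(1)$ to $y_o$ in a round before halting, and their partial contributions are bounded above by a constant. In a round after halting they contribute $L_k+O(1)$.

*Suppose $\mathcal M$ does not halt.* We show by induction that round $k$ starts with $y_o\le-L_k$ and is completed. The inequality holds for $k=0$.

As long as $y_o\le-L_k/2$, visits to the final instruction last $O(1)$, by Lemma 5(a). The time elapsed in the round is then at most $C(n+k+1)L_k$, by Lemma 5(b). Also $p_o\le4/L_k$, by (14). So everything other than the contribution $-2L_k$ adds at most $C(n+k+1)$ to $y_o$. For large $C_*$ this is less than $L_k/4$.

Thus $y_o$ cannot reach $-L_k/2$. The round ends with $y_o\le-11L_k/4\le-L_{k+1}$. Every round takes at least a fixed positive time, so (ii) follows.

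*Suppose $\mathcal M$ halts.* Each completed round after halting raises $y_o$ by at least $L_k-C$, since the remaining contributions are nonnegative up to $O(1)$. If all rounds were completed, $y_o$ would tend to infinity at the starts of rounds. The final instruction is the first one met in a round, so this would contradict Lemma 5(c).

Some round is therefore not completed. By Lemmas 4 and 5(b), the pointer stays in the final window forever. Since $\xi$ is monotone and square integrable, $x$ tends to the center $x_j$ of that window. By Lemma 5(a), the network registers converge and $y_o\to\infty$.

Finally, $u$ stays in one of the intervals $[1/4,3/4]$ and $[-3/4,-1/4]$. On that interval, $2u-8u^3-x_j$ has exactly one zero. It is positive to the left of that zero and negative to the right. Hence $u$ converges, which proves (i). □

### 6.4 Analysis of Algorithms 1–4

We can now prove the main result.

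**Theorem 4** *For every $\varepsilon\in(0,1/2)$ there are a finite MDP with two actions and rational data, Gibbs features, and a table critic with one merged pair, satisfying (A1)–(A3), such that*
$$-\varepsilon\le J(\theta)\le1+\varepsilon,\qquad\|\Phi v^\theta-V^\theta\|_\infty\le\varepsilon\qquad\text{for all }\theta. \tag{19}$$
*Only the rewards depend on $\varepsilon$, and they are bounded by an absolute constant.*

*Fix any of the unprojected Algorithms 1–4, with step sizes (1). From $n$ one can compute an initial Gibbs policy with rational action probabilities and a rational $b_n>0$. For every actor gain $b\in(0,b_n]$, the following holds with probability at least $1-\varepsilon$.*

*(i) If $\mathcal M$ halts on $n$, then $\pi^{\theta_t}$ converges and $\lim_tJ(\theta_t)\ge1-\varepsilon$.*

*(ii) Otherwise $J(\theta_t)\le\varepsilon$ for all $t$, and $J(\theta_t)$ has no limit.*

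**Proof** Use the MDP defined by (13). Both $U-p_o^2$ and $m_1$ are $\mu$ times fixed polynomials. For small $\mu\le1$, Theorem 2 gives (19), the bound on the rewards, and $|J-p_o^2|\le\varepsilon/4$. Choose $C_*$ as in Theorem 3, and large enough that $(8/C_*)^2\le\varepsilon/4$.

Consider a trajectory of the ODE from $\Omega_n$. In the halting case, its policy converges and its limiting reward is at least $1-\varepsilon/4$. In the other case, $J\le\varepsilon/2$ throughout. Moreover, every value of $U_0+K_0x$ at $x=1/4$ exceeds every value at $x=-1/4$ by at least $1/2$. Since $p_o\to0$, we get $\limsup J-\liminf J\ge\mu/2$.

The set $\Omega_n$ is an explicit open box. We can compute a point $\theta_0$ in it with rational $p$, together with a radius for a ball around $\theta_0$ contained in it. Let $K$ be given by Theorem 1. Choose $b_n\le1/K$ so that $Kb_n$ is less than that radius, and so that a displacement of $Kb_n$ changes $J$ by at most $\varepsilon/2$.

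On the event (4), we have $\tilde\theta\in\Omega_n$, and the distance from $\theta_t$ to $\Psi_{\tau_t}(\tilde\theta)$ tends to zero. Since $\tau_t\to\infty$ and $\tau_{t+1}-\tau_t\to0$, both conclusions pass from the ODE to the algorithm. □

The special initial policy and the small gain can both be moved into the MDP.

**Corollary 2** *Fix any of the unprojected Algorithms 1–4, any step sizes of the form (1), and $\theta_0=0$. Take as input a finite rational MDP with Gibbs features and a table critic with one merged pair, satisfying (A1)–(A3). No procedure can distinguish the following cases, even when promised that one of them holds.*

*(i) With probability at least $0.99$, the policy converges and the limit of $J(\theta_t)$ lies in the top one percent of $[\inf J,\sup J]$.*

*(ii) With probability at least $0.99$, $J(\theta_t)$ has no limit and never leaves the bottom one percent of that interval.*

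**Proof** Apply Theorem 4 with $\varepsilon=1/1000$. Let $\theta^{(n)}$ be its initial parameter for input $n$. Write the initial probabilities as $p_j=a_j/Q$, with integers $0<a_j<Q$.

Replace the two actions by $Q$ actions. At a toss of coin $j$, let $a_j$ of them be copies of action 1 and the rest copies of action 0. The total probability of the first group is $\sigma(\theta_j+\theta^{(n)}_j)$, and the compatible features agree under this shift. So starting at zero reproduces the run from $\theta^{(n)}$.

Next multiply the rewards by a positive rational $\iota\le b_n/b$. Since $\hat J,v,w$ start at zero, these variables and $\delta_t$ all scale by $\iota$. The actor therefore behaves exactly as it would with the original rewards and gain $\iota b\le b_n$.

The resulting instance is computable from $n$. It satisfies (i) if $\mathcal M$ halts on $n$, and (ii) otherwise. □

## 7 Relation to Previous Results

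**Convergence theory for actor-critic methods.** Konda and Tsitsiklis [10] use an action-value critic whose features include the compatible features. That structure is absent from the algorithms studied here. For state-value critics, the asymptotic result of [5] and finite-time results such as [20] give approximate stationarity, with an error governed by the critic. The recent concentration bound of Panda and Bhatnagar [15] assumes a strongly concave performance function. Theorem 4 is consistent with approximate stationarity, since both of its outcomes end where $\nabla J$ is small. It shows that no computable criterion can determine which outcome occurs.

**The bias of the actor.** Wen et al. [19] express the difference between actor-critic and policy gradient updates through Bellman residuals. Ollivier [14] bounds it by a Dirichlet norm of the critic's error. Gözel [9] solves an example in which an aliased critic moves the actor away from the optimum. Oscillation of greedy policies under approximate evaluation is classical [3]. Lemma 3 and Theorem 2 relate the departure from a gradient to the codimension of the critic, and Theorem 4 shows that codimension one already permits universal computation.

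**Computation by learning dynamics.** The closest result is that of Andrade, Frongillo and Piliouras [1], who prove that replicator dynamics in matrix games are Turing complete. Their dynamics are deterministic and arise from a game. Ours arise from one agent learning from sampled transitions, and only one component of the mean update differs from the gradient of its reward. Chatziafratis, Roughgarden and Wang [7] encode polynomial-space computations in online gradient descent. Undecidability of planning under partial observation [12] is a different phenomenon, since our MDPs are fully observed and can be solved by linear programming.

**Techniques borrowed.** Simulating machines by piecewise linear networks and maps goes back to [16] and [6], among others. Gamarnik [8] used counter machines to prove that stability of constrained random walks is undecidable. Our direction coin and pointer form a relaxation oscillator of van der Pol type. Persistent noise can reduce bounded analog systems to finite automata [11]. Here the parameters are unbounded, and the noise decays fast enough for the shadowing argument of [2] to apply.

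## 8 Conclusions and Future Work

For the unprojected algorithms of [4], with Gibbs policies and step sizes (1), we have shown that convergence and the quality of the learned policy are undecidable. With a complete lookup table and a small actor gain, the average reward converges with high probability. Merging two states of nearly equal value is enough to make its convergence depend on the halting problem. Thus no computable criterion on the MDP and the features can characterize when these algorithms succeed. Sufficient conditions, and bounds that are sometimes loose, remain possible.

Several questions are open. First, our conclusions hold with high probability, and we do not know the exact logical complexity of almost sure convergence. Second, Theorem 1 uses an actor step size of order $1/t$. Slower decay would require a direct analysis of noise in the simulation. Third, our actor shares parameters between states, and we do not know whether a tabular actor with a bounded number of merged pairs has decidable behavior. Finally, projection removes the unbounded registers that we use. Remark 2 shows that it need not produce a stable equilibrium, but the decision problem for projected algorithms remains open.
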